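# The cost of enforcing the system decay rate on identified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauricella and Fagiano [1] constrain an identified ARX model to decay at a rate $\hat\rho$ that is valid for the system. We determine how much simulation accuracy this constraint can cost, when it is imposed at all horizons and its multiplicative constants are free.

Suppose that a single-input single-output system decays at rate $\rho$, that $\hat\rho=\rho^s\ge 1/2$ with $0<s\le1$, and that a stable model of order $o$ has relative long-horizon error $\varepsilon$. As $\varepsilon\to0$, the worst-case error of the best constrained model of that order is of exact order $\varepsilon^{1-s}/\log(1/\varepsilon)$. The constant in the upper bound depends only on $s$ for the root mean square error, and has an extra factor $o$ for the peak error.

Multiplying the order by $O(1+s\log(1/\varepsilon))$ restores the root mean square accuracy up to a constant, and this growth is necessary when $\rho^o\ge1/2$. With measurement noise, the constraint can increase the worst error over all horizons by any factor, even when the true model satisfies it.

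## I. Problem formulation

Let $q$ denote both the forward shift and a complex variable. We study a real, asymptotically stable, discrete time system of order $n$:

$$z=G(q)u,\qquad y=z+d,\qquad G(q)=\sum_{i\ge1}g_iq^{-i},\qquad |u(k)|\le1,\quad |d(k)|\le\bar d_0 .$$

Fix $\nu\in\{1,2\}$. We write $\|\cdot\|_\nu$ for the $\ell_\nu$ norm of a coefficient sequence, and $G_{>K}\doteq\sum_{i>K}g_iq^{-i}$.

**Assumption 1** (Decay rate and its estimate). For some $M>0$ and $\rho\in(0,1)$, we have $\|G_{>K}\|_\nu\le M\rho^K$ for all integers $K\ge0$. The estimated rate is $\hat\rho=\rho^s$, with $0<s\le1$. ∎

The usual envelope $|g_i|\le L\rho^i$ gives the first part with $M=L\rho/(1-\rho^\nu)^{1/\nu}$. The second part is the condition $\hat\rho\in[\rho,1)$ of [1, Assumption 6].

A model of order $o$ is a pair of real polynomials $(A,B)$, with $A$ monic of degree $o$ and $\deg B<o$. Its transfer function is $\hat G=B/A$. It is *stable* if all roots of $A$ lie in the open unit disk.

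Write $q^{p+o-1}=F_pA+R_p$ with $\deg R_p<o$. Iterating the model from the last $o$ measurements gives

$$\hat z(k+p)=(R_py+F_pBu)(k-o+1).$$

Thus the vectors $\theta_{p,y}$ and $\theta_{p,u}$ of [1] list the coefficients of $R_p$ and $F_pB$, by decreasing powers. The worst-case value of $|z(k+p)-\hat z(k+p)|$ is

$$E_p=\big\|(q^{p+o-1}-R_p)(G-\hat G)\big\|_1+\bar d_0\|R_p\|_1. \tag{1}$$

For a stable model, $E_p\to\|G-\hat G\|_1$ as $p\to\infty$. Under a white input, the long-horizon root mean square simulation error is proportional to $\|G-\hat G\|_2$. The two values of $\nu$ therefore correspond to the kinds of criteria used in Methods I and II of [1].

Both methods restrict the iterated parameters to the sets

$$\Gamma_p=\big\{\theta_p:\ |\theta_{p,u}^{(i)}|\le\hat L_u\hat\rho^{\,i},\ \ |\theta_{p,y}^{(i)}|\le\hat L_z\hat\rho^{\,p+i}\ \text{ for all } i\big\}.$$

We call a model *admissible* if, for some finite $\hat L_u,\hat L_z$, it meets these constraints for every $p$. This idealizes Method II, where $p$ runs up to the length of the data set. Leaving the constants free, in the spirit of [1, Remark 5], isolates the effect of the rate.

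Every root $\mu$ of $A$ satisfies $\mu^{p+o-1}=R_p(\mu)$, so admissibility forces $|\mu|\le\hat\rho$. Conversely, suppose that all roots satisfy $|\mu|<\hat\rho$. The impulse response of $1/A$ is then $O(\hat\rho^{\,i})$, and expressing $F_p$ and $R_p$ through it shows that the model is admissible. By continuity, the best admissible accuracy at order $m$ is

$$J_m\doteq\inf\big\{\|G-B/A\|_\nu:\ \deg B<\deg A=m,\ \text{all roots of } A \text{ in } |q|\le\hat\rho\big\}.$$

**Assumption 2** (Unconstrained accuracy). A stable model $(A,B)$ of order $o$ satisfies $\|G-B/A\|_\nu\le\varepsilon M$, with $0<\varepsilon<1$. ∎

**Problem 1.** Under Assumptions 1–2:

- a) find how large $J_o$ can be;
- b) find the order at which admissible models recover an accuracy comparable to $\varepsilon M$;
- c) decide whether the constraint is harmless for the criterion $\sup_pE_p$ when $o\ge n$. ∎

**Remark 1** (On undermodeling). Points a) and b) are trivial unless $o<n$. The order test of [1] is based on the statement that, for $o<n$, the optimal $p$-step error has a nonzero limit. However, a $p$-step predictor that ignores the outputs attains the error $\|G_{>p+o-1}\|_1$, which tends to zero for every $o$. That limit therefore cannot exclude undermodeling. ∎

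Throughout, we set

$$x\doteq s\log(1/\varepsilon),\qquad \kappa(m)\doteq\begin{cases}1,&\nu=2,\\ m,&\nu=1.\end{cases}$$

## II. Accuracy of models with constrained decay rate

### A. Preliminary results

It is shown in [2] that the constraints $\Gamma_p$, imposed over a long enough horizon, guarantee stability. Stability and pole region constraints have also been built into subspace identification [3], [4]. Moving unstable eigenvalues radially onto the unit circle is studied in [5], where its accuracy is assessed experimentally. In approximation theory, poles that appear where the approximated function is analytic are called spurious; see [6] for Padé approximants. We are not aware of earlier sharp comparisons between the constrained and unconstrained errors at equal order.

Let $\nu'=2$ if $\nu=2$, and $\nu'=\infty$ if $\nu=1$. We write $\|f\|$ for the normalized $L^{\nu'}$ norm on the unit circle, $\|f\|_\infty$ for the supremum norm, and $P_-f$ for the part of $f$ with negative powers of $q$. With $H^{\nu'}$ the Hardy space of the unit disk, define

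$$[f]\doteq\min_{h\in H^{\nu'}}\|f-h\|.$$

Then $[f]\le\|f\|\le\|f\|_\nu$, and $[hf]\le\|h\|_\infty[f]$ for $h\in H^\infty$. For $\nu=2$ we have $[f]=\|P_-f\|_2$. We use three published results.

- **Nehari [7].** For $\nu=1$, $[f]$ is the norm of the Hankel operator $h\mapsto P_-(fh)$ on $H^2$.
- **Boyd and Doyle [8].** The $\ell_1$ norm of a stable, strictly proper system of order $m$ is at most $2m$ times its Hankel norm.
- **Wolff** (see [9, Ch. VIII], and [10], [11] for estimates and refinements). If $f,f_1,f_2\in H^\infty$ and $|f|\le\max(|f_1|,|f_2|)\le1$ in the disk, then $f^3=h_1f_1+h_2f_2$, where $h_1,h_2\in H^\infty$ have norms bounded by an absolute constant.

Put $\beta_\mu(q)\doteq(q-\mu)/(1-\bar\mu q)$. For a polynomial $D$ with roots $\mu_j$ in the open unit disk, let $b_D\doteq\prod_j\beta_{\mu_j}$. The following lemma is a form of classical approximation with prescribed poles [12].

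**Lemma 1.** Let $D$ be real and monic, of degree $m$, with all roots in the open unit disk. Let $Q$ range over real polynomials of degree less than $m$.

1. $[b_DG]\le\|G-Q/D\|_\nu$ for every $Q$.
2. If Assumption 2 holds and $m\ge o$, then $\min_Q\|G-Q/D\|_\nu\le5\kappa(m)\big([b_DG]+\varepsilon M\big)$.

*Proof.* See the appendix. ∎

### B. New results on the accuracy at equal order

Our upper bound is attained by the following construction. Its first step is the radial clipping of [5], applied at radius $\hat\rho$.

> **Procedure 1. Clipping and refitting**
> 1. Replace each root $\mu_j$ of $A$ with $|\mu_j|>\hat\rho$ by $\tilde\mu_j=\hat\rho\,\mu_j/|\mu_j|$. Keep the other roots, and call the resulting polynomial $\tilde A$.
> 2. Solve the convex problem $\min_Q\|G-Q/\tilde A\|_\nu$.
> 3. Move any root of modulus $\hat\rho$ inwards by an arbitrarily small amount.

We write $b=b_A$ and $\tilde b=b_{\tilde A}$. The analysis starts from a geometric fact.

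**Lemma 2.** Let $0<r<\mu<1$ and $\delta=\beta_r(\mu)$. Let $|q|<1$ and $v=\beta_r(q)$. If $|\beta_\mu(q)|<|v|$, then

$$|v|>\delta/2\qquad\text{and}\qquad |q|^2\ge r^2+(1-r^2)|v|^2 .$$

In particular, $|\beta_r/\beta_\mu|\le1$ on the disk $|q|^2\le r^2+(1-r^2)\delta^2/4$.

*Proof.* See the appendix. ∎

After a rotation, the lemma applies to each clipped root. Hence $\phi\doteq\tilde b/b$ is analytic and bounded by one on $|q|\le\hat\rho$, however many roots are moved.

**Theorem 1.**

1. Let Assumptions 1–2 hold, with $\hat\rho\ge1/2$. There is a constant $C_s$, depending only on $s$, such that

$$J_o\le C_s\,\kappa(o)\,M\,\frac{\varepsilon^{1-s}}{1+x}. \tag{2}$$

2. For all $o,\rho,s,M,\varepsilon$ with $x>1$, some system satisfying Assumptions 1–2 has

$$J_o\ge M\Big(\frac{\rho^{2o}}{11}\,\frac{\varepsilon^{1-s}}{x}-\varepsilon\Big). \tag{3}$$

*Proof.* See the appendix. ∎

**Remark 2** (On the choice of $\hat\rho$). For fixed $o,\rho,s$, the two bounds have the same order as $\varepsilon\to0$. With $\hat\rho=\sqrt\rho$, about half of the correct digits can be lost. With the exact rate $\hat\rho=\rho$, an error $\varepsilon$ can become one of order $1/\log(1/\varepsilon)$. A good reduced model may thus need a pole slower than every pole of the system, and the most accurate estimate of $\rho$ gives the weakest guarantee. ∎

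**Remark 3** (A bound with constant one). Let $\nu=2$ and $N_r(f)^2\doteq\sum_{i\ge1}|f_{-i}|^2r^{-2i}$, where $f_j$ are the Laurent coefficients of $f$. Multiplication by a function analytic and bounded by one on $|q|\le r$ does not increase $N_r$. If $N_\rho(G)<\infty$, Hölder's inequality gives the three-circles estimate

$$J_o\le N_1(\tilde bG)\le N_{\hat\rho}(\phi\, bG)\le N_{\hat\rho}(bG)\le(\varepsilon M)^{1-s}N_\rho(G)^s .$$

This explains the exponent in (2). It gives no decay in $\varepsilon$ when $s=1$, and it does not apply if $G$ has a pole of modulus $\rho$. The main work in Theorem 1 is to obtain the logarithm uniformly in $o$ and $\rho$. ∎

### C. Recovering the accuracy with a larger order

For point b) of Problem 1, it is enough to repeat the roots of $\tilde A$.

**Theorem 2.**

1. Let Assumptions 1–2 hold, and put $m=3o(\lceil2x\rceil+1)$. Then $J_m\le C\kappa(m)\,\varepsilon M$, with $C$ an absolute constant.
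2. For all $o,\rho,s,M,\varepsilon$ with $\rho^o\ge1/2$, some system satisfying Assumptions 1–2 has the following property. For every $m$ and every $\Lambda\ge1$,

$$J_m\le\Lambda\varepsilon M\quad\Longrightarrow\quad m\ge o\,\frac{x/2-\log(4\Lambda+4)}{\log6}.$$

*Proof.* See the appendix. ∎

Claim 2 needs some restriction on $\rho^o$. Indeed, a finite impulse response of length $\lceil\log\varepsilon/\log\rho\rceil$ always reaches the accuracy $\varepsilon M$.

## III. Systems of bounded order

The systems that prove (3) have an order that grows as $\varepsilon\to0$. When $n$ is fixed, there is a sharp difference between imposing the exact rate and leaving a margin.

**Theorem 3.**

1. Let Assumptions 1–2 hold. There is a constant $C$, depending only on $n,\rho,s$, such that

$$J_o\le CM\varepsilon\ \ \text{ if } s<1,\qquad J_o\le CM\varepsilon^{1/n}\ \ \text{ if } s=1 .$$

2. Let $s=1$, $o=1$ and $n\ge2$. There is $c=c(n,\rho)>0$ such that, for every small enough $\varepsilon$, some system of order $n$ satisfies Assumptions 1–2 and $J_1\ge cM\varepsilon^{1/n}$.

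*Proof.* See the appendix. ∎

We turn to point c). For $o\ge n$ we have $J_o=0$, but the true model may strongly amplify the noise in its initial conditions, through the last term of (1). A model with a single slow pole avoids this, and the constraint can exclude it.

**Theorem 4.** Let $o\ge n\ge2$ and $\Lambda\ge1$. There exist a system of order $n$, a bound $\bar d_0>0$ and a rate $\hat\rho<1$ such that:

1. the true model, padded with zeros to order $o$, is admissible;
2. some stable model of order $o$ has $\sup_pE_p\le3\bar d_0$;
3. every admissible model of order $o$ has $\sup_pE_p>3\Lambda\bar d_0$.

*Proof.* See the appendix. ∎

## IV. An explicit example

One family of systems gives the lower bounds of Section III. Let $t=1-\hat\rho$, and take $0<\gamma\le1/2$ with $\gamma t\le\hat\rho$. Define $\mu=\hat\rho+\gamma t$, $\alpha=\hat\rho-\gamma t$, and

$$H=\frac{1-\mu}{q-\mu},\qquad G=H\Big(1-\Big(\frac{\mu-\alpha}{q-\alpha}\Big)^n\Big)=(1-\mu)\sum_{j=0}^{n-1}\frac{(2\gamma t)^j}{(q-\alpha)^{j+1}}. \tag{4}$$

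The system $G$ has order $n$, and all its poles are at $\alpha<\hat\rho$. By the binomial theorem,

$$0\le g_i=(1-\mu)\sum_{j<\min(n,i)}\binom{i-1}{j}(2\gamma t)^j\alpha^{i-1-j}\le 2^{n-1}t\,\hat\rho^{\,i-1}.$$

Assumption 1 therefore holds with $\rho=\hat\rho$ and $M=2^{n-1}$. Since $H-G$ has nonnegative coefficients,

$$\|G-H\|_\nu\le\|G-H\|_1=\Big(\frac{2\gamma}{1+\gamma}\Big)^n\le(2\gamma)^n. \tag{5}$$

On the other hand, $(\mu-\hat\rho)/(1-\mu\hat\rho)\ge\gamma/2$, so Lemma 3 in the appendix gives

$$J_1\ge\tfrac{\gamma}{4}\|H\|_\nu-(2\gamma)^n. \tag{6}$$

For instance, take $\nu=1$, $n=2$, $\hat\rho=0.96$ and $\gamma=10^{-3}$. The system has a double pole at $0.95996$. The first order model $H$, with pole $0.96004$, has error at most $4\cdot10^{-6}$. Every admissible first order model has error at least $2.46\cdot10^{-4}$, more than sixty times larger.

## V. Conclusions

A decay rate that is correct for a system can be a costly constraint on its models. We found the worst-case dependence of this cost on the unconstrained accuracy, and showed that clipping and refitting attains it. We also found the order increase that removes the cost in the root mean square sense.

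The lower bounds hold for every choice of $\hat L_u$ and $\hat L_z$, whereas the upper bounds do not control these constants. Finite data effects and constraints imposed only over a short horizon are not treated. Two questions remain open: whether the factor $\kappa$ is needed for $\nu=1$, and the best exponent in Theorem 3 for $s=1$ and $1<o<n$.

## Appendix

By scaling, we take $M=1$ except when using the family (4).

### Proof of Lemma 1

Claim 1 holds because $b_DQ/D\in H^\infty$ and $|b_D|=1$ on the unit circle.

For claim 2, take $h\in H^{\nu'}$ with $\|b_DG-h\|=[b_DG]$. Averaging $h(q)$ with $\overline{h(\bar q)}$, we may assume that $h$ has real coefficients. The sum of the principal parts of $h/b_D$ in the disk has the form $Q/D$, and

$$[G-Q/D]=[G-h/b_D]\le[b_DG].$$

For $\nu=2$ the left side equals $\|G-Q/D\|_2$, and we are done. For $\nu=1$, the system $B/A-Q/D$ has order at most $2m$ and Hankel norm at most $\varepsilon+[b_DG]$. The Boyd–Doyle bound gives $\|G-Q/D\|_1\le\varepsilon+4m(\varepsilon+[b_DG])$. ∎

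### Proof of Lemma 2

We have $\beta_\mu(q)=\beta_\delta(v)$ and $q=\beta_{-r}(v)$. For real $a\in(-1,1)$,

$$1-|\beta_a(v)|^2=\frac{(1-a^2)(1-|v|^2)}{|1-av|^2}. \tag{7}$$

With $a=\delta$, the hypothesis becomes $|1-\delta v|^2<1-\delta^2$, that is, $2\operatorname{Re}v>\delta(1+|v|^2)$. Hence $|v|>\delta/2$ and $|1+rv|\ge1$. With $a=-r$, (7) now gives $1-|q|^2\le(1-r^2)(1-|v|^2)$. ∎

### Distance of a slow model from the admissible ones

**Lemma 3.** Let $H=\eta/(q^o-\mu)$, with $\eta>0$ and $\hat\rho^{\,o}<\mu<1$. Every model $Q/D$ of order $m$, with the roots of $D$ in $|q|\le\hat\rho$, satisfies

$$\|H-Q/D\|_\nu\ge\tfrac12\,\delta^{m/o}\|H\|_\nu,\qquad \delta=\frac{\mu-\hat\rho^{\,o}}{1-\mu\hat\rho^{\,o}}.$$

*Proof.* Let $\xi_1,\dots,\xi_o$ be the roots of $q^o=\mu$. Let $R$ be the polynomial of degree less than $o$ that equals $b_D$ at these points. For each root $\alpha$ of $D$,

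$$\prod_j|\beta_\alpha(\xi_j)|=\frac{|\mu-\alpha^o|}{|1-\mu\bar\alpha^o|}\ge\delta .$$

Discrete Fourier orthogonality and the inequality of the means then give

$$\|R\|_2^2\ge\frac1o\sum_j|b_D(\xi_j)|^2\ge\delta^{2m/o}.$$

Moreover, $P_-(b_DH)=RH$. The sequences $q^iH$, $0\le i<o$, have disjoint supports, so $\|RH\|_2=\|R\|_2\|H\|_2$. By claim 1 of Lemma 1, applied to $H$, this settles the case $\nu=2$.

For $\nu=1$, test the Hankel operator of $b_DH$ on $f=1/(1-\mu q^o)$. This function equals $(1-\mu^2)^{-1}$ at each $\xi_j$, and $\|H\|_2=\eta\|f\|_2$. Thus

$$[b_DH]\ge\frac{\eta\|R\|_2}{1-\mu^2}\ge\tfrac12\|R\|_2\|H\|_1 ,$$

and the same claim of Lemma 1 concludes. ∎

### Proof of Theorem 1

#### Proof of claim 1)

Put $\sigma=\log(1/\hat\rho)\le\log2$, so that $\rho=e^{-\sigma/s}$, $\varepsilon=e^{-x/s}$ and $\sigma/2\le1-\hat\rho\le\sigma$. The positive constants $C,c$ below depend only on $s$. By Lemma 1 we have $[bG]\le\varepsilon$, and it is enough to prove

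$$[\tilde bG]\le C\varepsilon\,\frac{e^x}{1+x}. \tag{8}$$

We write $\tilde bG=\phi\cdot bG$ and split both factors into blocks of about $1/\sigma$ coefficients. The blocks of $\phi$ can be large at frequencies where many roots were moved. At those same frequencies $b$ is exponentially small, which compensates.

*Step 1: blocks.* Fix a smooth function $\psi$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}\psi(t-m)=1$. For $f=\sum_jf_jq^j$, define

$$\Psi_mf=\sum_j\psi(\sigma j-m)f_jq^j,\qquad |f|_a(\omega)=|f(\hat\rho^{\,a}e^{\mathrm i\omega})|.$$

Set $\langle\omega\rangle=1+|e^{\mathrm i\omega}-1|/\sigma$ and $V_N=\sigma^{-1}\langle\cdot\rangle^{-N}$. Then $\langle\omega+\omega'\rangle\le\langle\omega\rangle\langle\omega'\rangle$, $\int V_2\le C$ and $V_2*V_2\le CV_2$, where $*$ is convolution on the circle.

If $\chi$ is smooth and supported in $[-1,1]$, summing by parts $N$ times gives

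$$\Big|\sum_j\chi(\sigma j-m)e^{\mathrm ij\omega}\Big|\le C_N\|\chi\|_{C^N}V_N(\omega).$$

Let $a,a'\in[0,1]$. We apply this to $\chi(t)=\psi(t)e^{(a-a')t}$, and to the same function multiplied by $m/(m+t)$. For $f$ analytic near $|q|=\hat\rho^{\,a}$, we obtain

$$|\Psi_mf|_{a'}\le C_Ne^{(a-a')m}\,V_N*|f|_a, \tag{9}$$

$$|\Psi_mf|_{a'}\le Ce^{(a-a')m}\,\frac{\sigma}{m}\,V_2*|f'|_a\qquad(m\ge2). \tag{10}$$

We also need the tails of $G$ on the circle $|q|=\hat\rho^{1/2}$. With $\lambda=\hat\rho^{-1/2}\le\sqrt2$,

$$\sum_{i>K}g_i\lambda^iq^{-i}=\lambda^KG_{>K}+\sum_{j\ge K}(\lambda^{j+1}-\lambda^j)G_{>j}.$$

Since $\lambda\rho\le1/\lambda$, Assumption 1 yields

$$\big\|\,|G_{>K}|_{1/2}\big\|\le3e^{-(1/s-1/2)\sigma K}. \tag{11}$$

*Step 2: a weight.* For each clipped root, let $\delta_j=\beta_{\hat\rho}(|\mu_j|)$ and $\omega_j=\arg\mu_j$. Call the root *near* if $\delta_j<1/2$, and *far* otherwise. Define

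$$w(\omega)=1+\sum_{j\text{ near}}\langle\omega-\omega_j\rangle^{-2}.$$

This weight satisfies $w(\omega)\le\langle\omega-\omega'\rangle^2w(\omega')$. For a near root and $q=\hat\rho^{1/2}e^{\mathrm i\omega}$, two applications of (7) give

$$1-|\beta_{\mu_j}(q)|^2\ge\frac13\,\frac{(1-\hat\rho^2)(1-\hat\rho)}{|1-\hat\rho^{3/2}e^{\mathrm i(\omega-\omega_j)}|^2}\ge c\,\langle\omega-\omega_j\rangle^{-2}.$$

Multiplying over the roots, we get $|b|_{1/2}\le e^{-c(w-1)}$. Hence, for every $N$,

$$w^N|b|_{1/2}\le C_N. \tag{12}$$

*Step 3: the blocks of $\phi$.* By Lemma 2, each factor $\phi_j=\beta_{\tilde\mu_j}/\beta_{\mu_j}$ is bounded by one on $|q|\le\hat\rho$. The product of the far factors is bounded by one on the larger disk $|q|^2\le\hat\rho^2+(1-\hat\rho^2)/16$. By Cauchy's estimate, its derivative is at most $C/\sigma$ on $|q|=\hat\rho$.

For a near root, rotate so that $\mu_j=\mu>0$. Then

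$$\phi_j=1+(\mu-\hat\rho)\frac{U(q)}{q-\mu},\qquad U(q)=\frac{1-q^2}{1-\hat\rho q}.$$

In the unit disk we have $|1-q|\le2|1-\hat\rho q|$ and $|q-\mu|\le3|1-\hat\rho q|$. So $|U|\le4$ and $|U'|\le18/|q-\mu|$, and therefore

$$|\phi_j'|_1(\omega)\le\frac{22(\mu-\hat\rho)}{(\mu-\hat\rho)^2+\frac14|e^{\mathrm i\omega}-1|^2}.$$

The right side has integral at most $C$. Since $\mu-\hat\rho\le\sigma$, it is also at most $CV_2(\omega)$ wherever $\langle\omega\rangle\ge2$. Splitting the convolution at $\langle\omega\rangle=2$ gives $V_2*|\phi_j'|_1\le CV_2$.

Undoing the rotations and using the product rule, we find $\sigma V_2*|\phi'|_1\le Cw$. By (9) and (10), for $0\le a'\le1$,

$$|\Psi_m\phi|_{a'}\le C\quad(m=0,1),\qquad |\Psi_m\phi|_{a'}\le C\,\frac{e^{(1-a')m}}{m}\,w\quad(m\ge2). \tag{13}$$

*Step 4: the blocks of $F=bG$.* Let $l\ge1$. The operator $\Psi_{-l}$ annihilates $H^{\nu'}$, and by (9) it has norm at most $C$ on $L^{\nu'}$. Thus $\|\Psi_{-l}F\|\le C\varepsilon$.

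Also, $\Psi_{-l}F=\Psi_{-l}(bG_{>K})$ for $K=\lfloor(l-1)/\sigma\rfloor$. Take $N=\lceil2/s\rceil$. Use (9) with the kernel $V_{2N+2}$, and move $w^N$ inside the convolution:

$$w^N|\Psi_{-l}F|_0\le Ce^{-l/2}\,V_2*\big(w^N|b|_{1/2}\,|G_{>K}|_{1/2}\big).$$

By (11) and (12), $\|w^N\Psi_{-l}F\|\le Ce^{-l/s}=C\varepsilon e^{(x-l)/s}$. Put $\vartheta=1/(sN)\in[1/3,1/2]$. Hölder's inequality gives

$$\|w\Psi_{-l}F\|\le\|\Psi_{-l}F\|^{1-1/N}\|w^N\Psi_{-l}F\|^{1/N}\le C\varepsilon e^{\vartheta(x-l)}. \tag{14}$$

*Step 5: summation.* Let $m_0=\lceil x\rceil$ and $h=\sum_{m=0}^{m_0}\Psi_m\phi$. Then

$$\tilde bG=hF+fG,\qquad f=\tilde b-hb .$$

For $m\le1$, (13) gives $[(\Psi_m\phi)F]\le C\varepsilon$. For $m\ge2$, only the blocks $\Psi_{-l}F$ with $l\ge m-1$ contribute negative powers to $(\Psi_m\phi)F$. By (13) and (14),

$$[hF]\le C\varepsilon+C\varepsilon\sum_{m=2}^{m_0}\frac{e^m}{m}\,e^{\vartheta(x-m)}\le C\varepsilon\frac{e^x}{1+x}.$$

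The function $f$ is analytic on the closed unit disk and equals $(\phi-h)b$ near the origin. It is therefore divisible by $q^K$ with $K=\lfloor m_0/\sigma\rfloor$, and $[fG]=[fG_{>K}]$. By (12) and (13),

$$|f|_{1/2}\le1+|h|_{1/2}|b|_{1/2}\le C\frac{e^{x/2}}{1+x}.$$

Finally, let $\Phi$ be analytic on $r\le|q|\le1$. Its negative Fourier coefficients coincide with those of the convolution of $\Phi(r\,\cdot)$ with the Poisson kernel of parameter $r$. Hence $[\Phi]\le\|\Phi(r\,\cdot)\|$. Taking $r=\hat\rho^{1/2}$ and $\Phi=fG_{>K}$, and using (11), we get

$$[fG]\le C\frac{e^{x/2}}{1+x}\cdot\varepsilon e^{x/2}.$$

This proves (8). ∎

#### Proof of claim 2)

Put $\varrho=\rho^o$. Fix $0<a<s$ and set $\mu=\varrho^a$. Let $T$ be the least integer with $\varrho^T\le\varepsilon$. Define

$$H=\frac{\eta}{q^o-\mu},\qquad G=\eta\sum_{j=1}^T\mu^{j-1}q^{-oj},$$

with $\eta>0$ chosen so that $\|H\|_\nu=\varrho(\varrho/\mu)^{T-1}$.

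If $j=\lfloor K/o\rfloor\le T-1$, then $\|G_{>K}\|_\nu\le\mu^j\|H\|_\nu\le\varrho^{j+1}\le\rho^K$. All later tails vanish, so Assumption 1 holds. Assumption 2 holds because $\|G-H\|_\nu=\mu^T\|H\|_\nu=\mu\varrho^T\le\varepsilon$.

Since $\varrho^{T-1}>\varepsilon$, we have $\|H\|_\nu\ge\varrho\,\varepsilon^{1-a}$. With $t=\log(1/\varrho)$, the constant of Lemma 3 is

$$\delta=\frac{\sinh((s-a)t/2)}{\sinh((s+a)t/2)}\ge\varrho\,\frac{s-a}{s+a},$$

where we used $v\le\sinh v\le ve^v$ for $v\ge0$. Hence, for every $m$,

$$J_m\ge\frac{\varrho}{2}\,\varepsilon^{1-a}\Big(\varrho\,\frac{s-a}{s+a}\Big)^{m/o}-\varepsilon. \tag{15}$$

Take $m=o$ and $a=s(1-1/x)$. Then $\varepsilon^{1-a}=\varepsilon^{1-s}/e$ and $(s-a)/(s+a)\ge1/(2x)$. Since $4e<11$, (3) follows. ∎

One can make $\rho$ the actual dominant pole of this system by adding a small multiple of $1/(q-\rho)$. All the quantities involved then change by arbitrarily little.

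### Proof of Theorem 2

#### Proof of claim 1)

Let $\sigma=\log(1/\hat\rho)$, $K=\lceil x/\sigma\rceil$ and $l=\lceil2x\rceil+1$. Then $\rho^K\le\varepsilon$ and $K(1-\hat\rho^2)\le2x+1\le l$. We show that

$$|\tilde b(q)|^l\le\max\big(|b(q)|,|q|^K\big)\qquad(|q|<1). \tag{16}$$

This is clear if $|\beta_{\tilde\mu_j}(q)|\le|\beta_{\mu_j}(q)|$ for every clipped root. Otherwise, take a root for which this fails and put $v=|\beta_{\tilde\mu_j}(q)|$. By Lemma 2 and the weighted inequality of the means,

$$|q|^2\ge\hat\rho^2+(1-\hat\rho^2)v^2\ge v^{2(1-\hat\rho^2)}.$$

Thus $|q|^K\ge v^l\ge|\tilde b(q)|^l$, which proves (16).

Wolff's theorem now gives $\tilde b^{3l}=h_1b+h_2q^K$, with $\|h_i\|_\infty\le C$. Therefore

$$[\tilde b^{3l}G]\le C\big([bG]+[q^KG_{>K}]\big)\le2C\varepsilon .$$

Apply Lemma 1 with $D=\tilde A^{3l}$. ∎

#### Proof of claim 2)

Take $a=s/2$ in (15). Since $\varrho\ge1/2$, we get $J_m\ge\varepsilon\big(\tfrac14e^{x/2}6^{-m/o}-1\big)$. The claim follows by taking logarithms. ∎

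### Proof of Theorem 3

#### Proof of claim 1)

By Assumption 1, the poles of $G$ lie in $|q|\le\rho$. If $o\ge n$ then $J_o=0$, so let $o<n$.

For $\rho<r<1$, let $b_r$ be obtained from $b$ by clipping at radius $r$. By Lemma 2, $|b_r/b|\le1$ on $|q|\le r$. Let $\Pi$ be the polynomial of degree less than $n$ that interpolates $b_r/b$ at the poles of $G$, with multiplicities.

By Cauchy's estimate and the Hermite–Genocchi formula, the divided differences of order $j$ are at most $(r-\rho)^{-j}$ in modulus. Newton's formula gives $\|\Pi\|_\infty\le n(2/(r-\rho))^{n-1}$. Since $(b_r-\Pi b)G\in H^\infty$,

$$[b_rG]\le n\Big(\frac{2}{r-\rho}\Big)^{n-1}\varepsilon .$$

If $s<1$, take $r=\hat\rho$ and apply Lemma 1.

If $s=1$, take $r=\rho+\frac12(1-\rho)\varepsilon^{1/n}$. The zeros of $\tilde b$ and $b_r$ lie in $|q|\le(1+\rho)/2$, and corresponding zeros differ by at most $r-\rho$. Hence $\|\tilde b-b_r\|_\infty\le C\varepsilon^{1/n}$. As $[G]\le1$, we obtain $[\tilde bG]\le C\varepsilon^{1/n}$, and Lemma 1 concludes. ∎

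#### Proof of claim 2)

Use (4) with $\gamma=\varepsilon^{1/n}/2$. By (5), Assumption 2 holds. Since $\|H\|_\nu\ge1-\mu\ge(1-\rho)/2$, (6) gives $J_1\ge(1-\rho)\varepsilon^{1/n}/16-\varepsilon$. As $n\ge2$ and $M=2^{n-1}$, the claim follows for small $\varepsilon$. ∎

### Proof of Theorem 4

Set $\bar d_0=4\gamma^2$, with $\gamma\le1/2$ so small that $(3\Lambda+1)\bar d_0\le\gamma/13$. We use the system (4), with $t=1-\hat\rho$ small.

Claim 1 holds because $0\le\alpha<\hat\rho$.

For claim 2, take $A=q^{o-1}(q-\mu)$ and $B=(1-\mu)q^{o-1}$. Then $\hat G=H$ and $R_p=\mu^pq^{o-1}$. By (1) and (5), $E_p\le3\bar d_0$ for all $p$.

Suppose that claim 3 fails along a sequence $t\to0$, and let $(A,B)$ be the corresponding admissible models. By (1), its limit as $p\to\infty$, and (5),

$$\|H-\hat G\|_1\le\gamma/13,\qquad \|R_p\|_1\le3\Lambda\ \text{ for all } p. \tag{17}$$

The coefficient of $q^{o-1}$ in $R_p$ equals the coefficient of $q^{-(p+o)}$ in $1/A$. Hence $|1/A(q)|\le3\Lambda/(|q|-1)$ for $|q|>1$. The coefficients of $A$ and of $B=A\hat G$ are bounded, so along a subsequence $A\to A_0$. The bound on $1/A$ shows that $A_0$ has at most a simple root at $1$.

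Choose a closed disk centered at $1$ that contains no other root of $A_0$. Eventually, $\hat G$ is uniformly bounded on its boundary. If $A_0(1)=0$, then $A$ has exactly one root $a$ in the disk. This root is real, tends to $1$, and satisfies $1-a\ge t$ by admissibility. Thus

$$\hat G(q)=\frac{c}{q-a}+S(q),$$

where $c$ is bounded, and $S$ is analytic and uniformly bounded in the disk. If $A_0(1)\neq0$, the same holds with $c=0$ and $a=\hat\rho$. In both cases $S$ is uniformly Lipschitz near $1$.

Evaluating at $1$, $1+t$ and $1+\sqrt t$, we find

$$\hat G(1)-\hat G(1+t)=\lambda\big(\hat G(1)-\hat G(1+\sqrt t)\big)+O(\sqrt t),$$

where

$$0\le\lambda=\frac{t+\sqrt t\,(1-a)}{t+1-a}\le\frac12+\sqrt t .$$

On the other hand,

$$H(1)-H(1+t)=\frac1{2-\gamma}\ge\frac12+\frac\gamma4,\qquad H(1)-H(1+\sqrt t)\le1 .$$

By (17), $|H-\hat G|\le\gamma/13$ at the three points. Letting $t\to0$ gives

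$$\frac12+\frac\gamma4-\frac{2\gamma}{13}\le\frac12+\frac{\gamma}{13},$$

which is false. Hence claim 3 holds for all small enough $t$. ∎
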